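# Best case stretched exponential running time of semidefinite branch-and-cut with arbitrary linear disjunctions on random knapsack problems

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

On Chvátal's random 0/1 knapsack problems, branching on single variables is slow with linear bounds and with the basic semidefinite bound. Here a much stronger method is considered. It may branch on arbitrary integer linear disjunctions and add Gomory cuts and split cuts of any rank, with coefficients of any size. Each subproblem is bounded by level $n^c$ of the Lasserre hierarchy together with all triangle, hypermetric and rounded psd inequalities. Let the $n$ weights be independent and uniform in $\{1,\dots,M\}$, where $n2^n\le M\le n^{\alpha n}$ and $\alpha<1/2$, and let $0<c<(1-2\alpha)/160$. It is shown that, with probability tending to one, every run generates a tree with more than $\exp(n^c)$ leaves, cuts being counted as branchings. For $M\ge n^{\alpha n}$ with $\alpha>1/2$ the root relaxation suffices with high probability. The disjunctions and the added cuts are required to be linear in the original variables.

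**Key words:** Branch-and-cut, general disjunctions, Gomory cuts, Lasserre relaxation, random knapsack problem.

## 1 Introduction

Chvátal [5] proved that random knapsack problems with weights up to $10^{n/2}$ defeat branch-and-bound with LP bounds and dominance. Jarre [11] extended this to the basic semidefinite relaxation. He left open what happens when further inequalities, such as the triangle inequalities, are added, and when Gomory cuts are used. This paper treats both additions at once. It also allows higher order semidefinite relaxations and branching on arbitrary integer linear forms.

The known lower bounds for cutting planes and branch-and-cut on instances of polynomial size [17, 7, 9] rest on monotone interpolation. They concern clique-colouring systems, random CNF formulas and similar instances. For general disjunctions, also called stabbing planes [3], the first such bound is due to Gläser and Pfetsch [9], who answered a question of Dadush and Tiwari [6] for LP bounds. Sheshadri [18] recently obtained exponential bounds, on specially constructed formulas, for Lovász–Schrijver proofs with squares and rounding. Grigoriev [10] showed that sums of squares need high degree for the knapsack equation with equal weights, an equation that rounding refutes immediately. None of these results covers Chvátal's instances.

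The proof below does not use interpolation. A tree with $T$ leaves can be searched with $O(\log T)$ questions of the form "does the point lie in this subproblem?", as in the balancing argument of [12]. A family of polytopes is constructed such that, for any such question, a member contains a member of the next stage on which the answer is constant. The semidefinite relaxation is feasible for every member, so the search cannot succeed when $T$ is small.

## 2 The main result

As in [5, 11] the problem is

$$\min\ a^Tx\ \mid\ a^Tx\ge\beta,\ x\in\{0,1\}^n,\qquad \beta:=\Big\lfloor \tfrac12\sum_i a_i\Big\rfloor, \tag{1}$$

with $a\in\{1,\dots,M\}^n$. Throughout, $C:=[0,1]^n$, $|\cdot|$ is the Euclidean norm, $v_I$ is the restriction of $v$ to the coordinates in $I$, and logarithms are natural. Balls are centred at the origin unless stated otherwise.

### 2.1 A branch-and-cut framework for solving (1)

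For a polytope $P\subseteq C$ let $R_d(P)$ be the set of linear functionals $\mathcal E$ on the real functions on $\{0,1\}^n$ that satisfy $\mathcal E[1]=1$ and

$$\mathcal E[f^2g_1\cdots g_m]\ge0\quad\text{if }\deg f\le d,\ 0\le m\le d,\text{ and the }g_j\text{ are affine and nonnegative on }P, \tag{2}$$

$$\mathcal E[(p^Tx-k)(p^Tx-k-1)]\ge0\quad\text{for all }p\in\mathbb Z^n,\ k\in\mathbb Z. \tag{3}$$

Condition (2) is at least as strong as level $d$ of the Lasserre hierarchy [15], applied to all constraints of $P$. In particular it implies the relaxation used in [11]. The inequalities (3) are the rounded psd inequalities in 0/1 form. They include the triangle and the hypermetric inequalities [8]. Note that $Q\subseteq P$ implies $R_d(Q)\subseteq R_d(P)$.

If the optimal value of (1) exceeds $\beta$, any exact method must in particular exclude the value $\beta$. Only this task is counted.

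**Algorithm 1 (Branch-and-cut of level $d$)**

1. Start with the single open subproblem $P_0:=\{x\in C\mid a^Tx=\beta\}$.
2. Choose an open subproblem $P$. If $R_d(P)=\emptyset$, it may be closed. It is then called a *leaf*.
3. If $P$ was not closed, choose $p\in\mathbb Z^n$ and $k\in\mathbb Z$, and replace $P$ with $P\cap\{p^Tx\le k\}$ and $P\cap\{p^Tx\ge k+1\}$.
4. Stop if no open subproblem is left, else go to Step 2.

There is no restriction on the size of $p$ or on the effort spent in finding it.

Rational cutting planes, scaled to integer data $p^Tx\le k$, are covered as follows.

- Suppose $\mathcal E[p^Tx]<k+1$ for all $\mathcal E\in R_d(P)$. Then the second child in Step 3 is a leaf. This covers Chvátal–Gomory cuts and all linear cuts derived from the semidefinite relaxation, with or without rounding.
- For a split cut, such as a Gomory mixed-integer cut, the second child is closed after one further branching.

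Cuts are inherited by all descendants and enter (2) there, so their rank is unrestricted.

Now take a branch-and-cut run for (1) with $N$ nodes and $N'$ such cuts, using relaxations no stronger than $R_d$. If the optimal value exceeds $\beta$, then intersecting all subproblems with $\{a^Tx=\beta\}$ gives a run of Algorithm 1 with at most $N+2N'$ leaves. The dominance rule of [5, 11] has no effect when all subset sums are distinct, which holds with high probability for $M\ge n3^n$.

### 2.2 Stretched exponential running time

Call $a$ *$\Delta$-generic* if

$$\operatorname{dist}(\lambda a_I,\mathbb Z^I)\ge\Delta\quad\text{whenever}\quad \frac1{2M}\le\lambda\le\frac12\ \text{ and }\ \#I\ge n-\Delta. \tag{4}$$

**Theorem 2.1** *There is an absolute constant $t_0$ with the following property. If $t\ge\max\{t_0,\log n\}$ is an integer and $a$ is $t^{80}$-generic, then every terminating run of Algorithm 1 of level $d\le t$ has more than $e^t$ leaves.*

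The proof occupies Sections 3 and 4.

**Theorem 2.2** *Fix $0<\alpha<1/2$ and $0<c<(1-2\alpha)/160$. Let the $a_i$ be independent and uniform in $\{1,\dots,M\}$, where $n2^n\le M\le n^{\alpha n}$. With probability tending to one, the optimal value of (1) exceeds $\beta$ and every terminating run of Algorithm 1 of level $d\le n^c$ has more than $\exp(n^c)$ leaves.*

For Chvátal's choice $M=\lfloor10^{n/2}\rfloor$, every positive $c<1/160$ is allowed.

**Proof.** If $x$ is integral and $a^Tx=\beta$, then $\sum_i a_i(2x_i-1)\in\{0,-1\}$. For fixed $x$ this has probability at most $2/M$, which proves the first claim. It remains to verify (4) for $\Delta=\lceil n^c\rceil^{80}$.

Choose $\alpha'>\alpha$ with $80c<1/2-\alpha'$, and $0<\varepsilon<1/20$ with $\alpha'(1-\varepsilon)>\alpha$. Set $\delta:=n^{-\alpha'}$. Take a grid in $[1/(2M),1/2]$ of mesh $\delta/M$, including the end points. For a grid point $\lambda$, call an integer $m$ *near* if $\operatorname{dist}(\lambda m,\mathbb Z)\le\delta$. By Dirichlet's theorem there is a reduced fraction $r/s$ with $s\le M$ and $|\lambda-r/s|\le1/(sM)$.

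Among $s$ consecutive integers at most $2\delta s+3$ are near. If $s\ge1/\delta$, then $a_i$ is therefore near with probability at most $10\delta$. The probability that some such grid point has $(1-\varepsilon)n$ or more near weights is at most
$$(M/\delta)\,2^n(10\delta)^{(1-\varepsilon)n}=o(1).$$

Only $O(\delta^{-3})$ grid points have $s<1/\delta$. For these let $j:=\lceil1/(8\lambda)\rceil$. Then $j\le M/2$ and $1/8\le j\lambda\le1/2$, so $m$ and $m+j$ are never both near. Hence $a_i$ is near with probability at most $3/4$. By Hoeffding's inequality, with high probability these grid points also have fewer than $(1-\varepsilon)n$ near weights.

Thus, with high probability, every $\lambda$ in the interval has at least $\varepsilon n$ indices with $\operatorname{dist}(\lambda a_i,\mathbb Z)\ge\delta/2$. Since $\frac\delta2\sqrt{\varepsilon n-\Delta}\ge\Delta$ for large $n$, condition (4) follows. □

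## 3 Including general disjunctions

In Sections 3 and 4 the assumptions of Theorem 2.1 hold, $t$ is sufficiently large, and

$$h:=t^5,\qquad D:=t^{10},\qquad \mu:=t^{70},\qquad \Delta:=t^{80},\qquad \eta:=\frac1{20t}.$$

For $\#I\ge n-\Delta$, condition (4) shows that the entries of $a_I$ are coprime and that $|a_I|\ge2M\Delta$. Hence $|a|\le2|a_I|$ and $n\ge\Delta^2$.

### 3.1 Regular systems of equations

A *frame* is a pair $(I,W)$ with the following properties. The set $I$ of free coordinates satisfies $\#I\ge n-\Delta$. The subspace $W\subseteq\mathbb R^I$ is rational, contains $a_I$, and has dimension at most $3h$. Every nonzero vector of $W$ has more than $\mu$ nonzero entries.

Write $\Lambda:=W\cap\mathbb Z^I$, and let $\bar\Lambda$ be the projection of $\Lambda$ orthogonal to $a_I$. Let $V$ be the orthogonal complement of $W$ in $\mathbb R^I$, viewed as a subspace of $\mathbb R^n$. Primes denote the same objects for a frame $(I',W')$. The *cost* of a frame is

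$$\Psi(I,W):=\log\frac{\det\Lambda}{|a|}+\frac{n-\#I}{4\mu}-(\dim W-1)\log(2D).$$

**Lemma 3.1** *The nonzero vectors of $\bar\Lambda$ have length at least $\sqrt\mu/2$. If $\Psi(I,W)\le h$, then $\dim W\le h$, $n-\#I\le4\mu(h+1)$ and $\det\Lambda\le|a|e^{2h+1}$.*

**Proof.** A nonzero vector of $\bar\Lambda$ has the form $p-\lambda a_I$ with $0\ne p\in\Lambda$ and $|\lambda|\le1/2$. If $|\lambda|\ge1/(2M)$, apply (4). Otherwise each nonzero entry of $p$ gives an entry of modulus at least $1/2$.

Let $k:=\dim W-1$. By Minkowski's theorem, $\det\bar\Lambda\ge(\sqrt\mu/(2\sqrt{3h}))^k\ge(2D)^{2k}$. Since $\det\Lambda=|a_I|\det\bar\Lambda$, it follows that
$$\Psi+1\ge k\log(2D)+\frac{n-\#I}{4\mu}.$$
This and the definition of $\Psi$ give the three bounds. □

A frame is *regular* if the following two conditions hold.

- (R1) $|w_i|\le|w|/\sqrt\mu$ for all $w\in W$ and $i\in I$.
- (R2) If $w\in W$, $\#S\le\mu$ and $\operatorname{dist}(w_{I\setminus S},\mathbb Z^{I\setminus S})\le D$, then $\operatorname{dist}(w,\Lambda)\le2D$.

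The next lemma plays the role of the closure operations familiar from proof complexity.

**Lemma 3.2** *Let $(I,W)$ be a frame of cost $\Psi\le h-250t^3$. Let $S\subseteq I$ with $\#S\le\mu$, and let $p_1,\dots,p_r\in\mathbb Z^I$ with $r\le55t^2$ and $|p_j|\le2n^3$. Then there is a regular frame $(I',W')$ of cost at most $\Psi+250t^3$ such that $I'\subseteq I\setminus S$ and $W'$ contains the restrictions to $I'$ of $W$ and of all $p_j$.*

**Proof.** Two estimates are used repeatedly.

First, suppose that deleting coordinates from a frame lowers its dimension by $\kappa$. The lattice vectors supported on the deleted set form a lattice of rank $\kappa$ whose nonzero vectors are longer than $\sqrt\mu$. Its determinant is at least $(2D)^{2\kappa}$. Restriction is a contraction that annihilates this lattice. So the integer lattice of the restricted space has determinant at most $(2D)^{-2\kappa}\det\Lambda$.

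Second, adjoining an integer vector outside a rational subspace multiplies the determinant by at most its distance from that subspace.

To *trim* a subspace means to delete the support of a nonzero vector with at most $\mu$ nonzero entries, as long as there is such a vector. Each deletion lowers the dimension. By Lemma 3.1, all pairs constructed below respect the bounds $\Delta$ and $3h$ in the definition of a frame.

Delete $S$, adjoin the $p_j$, and trim. Suppose the restriction of $W$ has lost $\kappa$ dimensions at the end. Then there were at most $\kappa+r$ trimming steps, and the resulting frame has cost at most
$$\Psi-\kappa\log(2D)+r\log(2n^3)+\frac{1+\kappa+r}4\le\Psi+250t^3 .$$
Among all frames with the required inclusions choose $(I',W')$ of least cost. The minimum is attained because squared determinants are integers. It remains to show that this frame is regular.

No nonzero vector of $W'$ has $3\mu$ or fewer nonzero entries. Otherwise delete its support and trim. This loses $\kappa\ge1$ dimensions and at most $3\kappa\mu$ coordinates, so the cost changes by at most $\kappa(3/4-\log(2D))<0$.

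Consequently, deleting any set $S_1$ with $\#S_1\le2\mu$ gives a frame of the same dimension. The determinant is multiplied by the product of the singular values of the restriction map on $W'$. It is divided by the index of the restriction of $\Lambda'$ in the new integer lattice. By minimality the total factor is at least $e^{-\#S_1/(4\mu)}>1/2$. All singular values are at most one. Hence the index is one, and
$$|w_{I'\setminus S_1}|\ge e^{-\#S_1/(4\mu)}|w|\qquad(w\in W'). \tag{5}$$
For $\#S_1=1$ this gives (R1).

For (R2), let $\#S_1\le\mu$, $w\in W'$ and $p\in\mathbb Z^{I'}$ with $|(w-p)_{I'\setminus S_1}|\le D$. Suppose that, for every $w'\in W'$, the vector $p-w'$ has more than $\mu$ nonzero entries outside $S_1$. Then deleting $S_1$ and adjoining $p$ gives a frame of one more dimension. The cost changes by at most $\log D+1/4-\log(2D)<0$, which is impossible.

So $p$ agrees with some $w'\in W'$ outside a set $S_2\supseteq S_1$ with $\#S_2\le2\mu$. Since the index for $S_2$ is one and restriction is injective, $w'\in\Lambda'$. By (5), $|w-w'|\le e^{1/2}D\le2D$. □

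### 3.2 Rounding

A point $y\in P_0$ is *adapted* to a frame if $y_i\in\{0,1\}$ for $i\notin I$ and $p^Ty_I\in\mathbb Z$ for all $p\in\Lambda$. In that case every point of $(y+V)\cap C$ is adapted too.

The next lemma passes from a frame to a finer one while keeping all old equations exactly. Its proof is a Fourier argument of the local limit type, compare [14].

**Lemma 3.3** *Let $y$ be adapted to a regular frame $(I,W)$ of cost at most $h$. Suppose that $S:=\{i\in I\mid y_i\notin[\frac14,\frac34]\}$ has at most $\mu$ elements. Let $(I',W')$ be a frame such that $I'\subseteq I\setminus S$ and $W'$ contains the restriction of $W$. Let $\mathcal U$ be a set of at most $e^h$ unit vectors. Then there is a point $y'\in y+V$, adapted to $(I',W')$, such that*

- *$y'_i=y_i$ whenever $y_i\in\{0,1\}$,*
- *$|(y'-y)_{I'}|\le1/20$,*
- *$|u^T(y'-y)|\le h$ for all $u\in\mathcal U$.*

**Proof.** Put $J:=I\setminus I'$, $k:=\dim W'$, $\rho_s(v):=\exp(-\pi|v|^2/s^2)$ and $\chi(\tau):=\exp(2\pi\mathrm i\tau)$. Let
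$$\Xi:=\{\xi\in W'\mid p^T(y_{I'}+\xi)\in\mathbb Z\text{ for all }p\in\Lambda'\}.$$
For $z\in\{0,1\}^J$ and $\xi\in\Xi$, let $y(z,\xi)$ arise from $y$ by replacing $y_J$ with $z$ and adding $\xi$ to $y_{I'}$. Define

$$F_s(z):=\int_{W/\Lambda}\ \sum_{p\in\Lambda'}\rho_s(w_{I'}+p)\,\chi\big(p^Ty_{I'}+w_J^T(z-y_J)\big)\,dw. \tag{6}$$

By Poisson summation over $\Lambda'$, the integrand equals
$$\frac{s^k}{\det\Lambda'}\sum_{\xi\in\Xi}e^{-\pi s^2|\xi|^2}\chi\big(w^T(y(z,\xi)-y)_I\big).$$
Each character here is trivial on $\Lambda$, because $y$ is adapted and $\Lambda$ restricts into $\Lambda'$. So (6) is well defined, and

$$F_s(z)=\frac{s^k\det\Lambda}{\det\Lambda'}\sum_{\xi\in\Xi:\ y(z,\xi)\in y+V}e^{-\pi s^2|\xi|^2}. \tag{7}$$

*An upper bound.* Let $A_s$ be the integral (6) without the factor $\chi$, and let $h/2\le s\le2h$. Integrating along $a_I$ and summing over the multiples of $a_{I'}$ gives
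$$F_s(z)\le A_s\le\frac{s\det\Lambda}{|a_{I'}|}\ \sup_v\sum_{p\in\bar\Lambda'}\rho_s(v+p).$$
The points of $\bar\Lambda'$ are at least $\sqrt\mu/2$ apart, so any ball of radius $j\sqrt\mu/2$ contains at most $(2j+1)^{3h}$ of them. Summing over shells shows that the supremum is at most $2$. By Lemma 3.1, $A_s\le e^{3h}$.

*A lower bound.* Let $z$ have independent entries with means $y_i$, and put $\varphi(w):=\mathbb E\,\chi(w_J^T(z-y_J))$. For $y_i\in[\frac14,\frac34]$ the $i$-th factor of $\varphi$ has squared modulus
$$1-4y_i(1-y_i)\sin^2(\pi w_i)\le1-3\operatorname{dist}(w_i,\mathbb Z)^2.$$
Hence $|\varphi(w)|\le\exp(-\operatorname{dist}(w_{J\setminus S},\mathbb Z^{J\setminus S})^2)$.

Take the expectation of (6) for $s=h$, with $w$ ranging over the Voronoi cell of $\Lambda$. Recall that $D=h^2$. The pairs $(w,p)$ with $|w_{I'}+p|>D/2$ contribute at most $e^{-h^2/2}A_{2h}$ in modulus. Those with $\operatorname{dist}(w_{J\setminus S},\mathbb Z^{J\setminus S})>D/2$ contribute at most $e^{-D^2/4}A_h$.

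For every other pair, (R2) gives $|w|\le2D$. Then $|p|\le3D<\sqrt\mu$, and so $p=0$.

On the whole set $\{p=0,\ |w|\le2D\}$, condition (R1) gives $\sum_i|w_i|^3\le8D^3/\sqrt\mu=o(1)$. The argument of $\varphi(w)$ is $O(\sum_i|w_i|^3)$, so the integrand has nonnegative real part there. For $|w|\le1/10$ its real part is at least $1/2$, and this ball has volume at least $(5\sqrt h)^{-h}$. Altogether,
$$\mathbb E F_h(z)\ge h^{-h}.$$

*Conclusion.* In (7) for $s=h$, the terms with $|\xi|>1/20$ contribute at most $e^{-h^2/200}2^kF_{h/2}(z)$. By Hoeffding's inequality, the probability that $|u_J^T(z-y_J)|>h-1$ for some $u\in\mathcal U$ is at most $2e^{h-2(h-1)^2}$. In view of the upper bound, both kinds of terms contribute $o(h^{-h})$ to $\mathbb EF_h(z)$.

So some other term occurs in (7) for a $z$ of positive probability. The corresponding point $y(z,\xi)$ has all the stated properties. □

### 3.3 Gaussian depth

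Fix a *scale* $q>0$. For a subspace $U$ of a Euclidean space $V$, let $\gamma_U$ be the centred Gaussian measure on $U$ with variance $q^2$ in every direction. Let $B\subseteq V$ be closed and convex with the origin in its interior.

The *depth* of $\zeta$ in $B$ is the infimum of $\gamma_V(B\cap G)$ over all closed halfspaces $G\ni\zeta$. Put
$$m(B,U):=\inf_{\theta\in U}\int_{B\cap U}e^{\theta^Tv}\,d\gamma_U(v)\ \le1 .$$

Two standard facts are used, see [16]. Marginals of log-concave functions are log-concave. A closed halfspace containing the barycentre of a log-concave probability density has measure at least $1/e$. Comparisons between depth and exponential moments, as in part c) below, are studied in [4].

**Lemma 3.4** *Let $L\ge10$, and let $Z$ be the set of points of depth at least $e^{-L}$ in $B$.*

*a) $Z$ is convex. Each $\zeta\in Z$ is interior to $B$ and satisfies $|\zeta|\le q\sqrt{2L}$ and $m(B-\zeta,V)\ge e^{-L}$. A closed halfspace $G$ disjoint from $Z$ has $\gamma_V(B\cap G)\le e^{1-L}$.*

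*b) If $m(B,V)\ge e^{-L}$, then $B$ contains the ball of radius $q$ of some subspace of codimension at most $6L$.*

*c) If $m(B,V)\ge e^{-L}$, then for every subspace $U\neq\{0\}$ the origin has depth at least $e^{-L}/(20L)$ in $B\cap U$ with respect to $\gamma_U$.*

**Proof.** a) $Z$ is an intersection of complements of halfspaces, so it is convex. A point outside the interior of $B$ has depth zero. The norm bound follows from the Gaussian tail bound.

With $\theta':=\theta+\zeta/q^2$, a change of variables gives
$$\int_{B-\zeta}e^{\theta^Tv}d\gamma_V=e^{|\zeta|^2/(2q^2)}\int_Be^{\theta'^T(v-\zeta)}d\gamma_V\ge\gamma_V\big(B\cap\{\theta'^T(v-\zeta)\ge0\}\big)\ge e^{-L}.$$
Finally, if $\gamma_V(B\cap G)>0$, the barycentre of $\gamma_V$ restricted to $B\cap G$ lies in $G$ and has depth at least $\gamma_V(B\cap G)/e$.

b) Let $U'\subseteq U$ and $\theta\in U'$. On the orthogonal complement of $U'$ in $U$ consider
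$$g(w):=\int_{U'}1_B(w+v)\,e^{\theta^Tv}d\gamma_{U'}(v).$$
This function is log-concave and positive near $0$. So $g(w)\le g(0)e^{\kappa^Tw}$ for some $\kappa$ in that complement. Using $\theta-\kappa$ in the definition of $m(B,U)$ gives
$$m(B,U)\le g(0)\cdot\gamma(\{g>0\}).$$
Taking the infimum over $\theta$ shows that $m(B,U')\ge m(B,U)$.

Suppose $B\cap U$ does not contain the ball of radius $q$ of $U$. Then there is a unit vector $u\in U$ with $u^Tv\le q$ on $B\cap U$. For $U':=U\cap u^\perp$ one has $\gamma(\{g>0\})\le0.842<e^{-1/6}$, so $m$ grows by a factor of at least $e^{1/6}$. Starting from $V$, this can happen at most $6L$ times.

c) By the proof of b), $m(B,U)\ge e^{-L}$. For a unit vector $u\in U$ let $G(s):=\gamma_U(B\cap\{u^Tv\ge s\})$, and write $G(0)=e^{-b}$. One may assume $b>1$. By log-concavity, $G(s)\le\min\{1,e^{-b-\kappa s}\}$ for some $\kappa>0$. With $\theta:=(1-1/b)\kappa$,
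$$e^{-L}\le\int_{B\cap U}e^{\theta u^Tv}d\gamma_U=\theta\int_{\mathbb R}G(s)e^{\theta s}ds\le b\,e^{1-b}.$$
This implies $b\le L+\log(20L)$. □

### 3.4 Answering one question

For $0\le\ell\le4t$ put $q_\ell:=t^8(1-\eta)^{2\ell}$, so that $q_\ell\ge t^8/2$. A *state of stage $\ell$* consists of the following data.

- (S1) A regular frame $(I,W)$ of cost at most $250t^3\ell$.
- (S2) An adapted point $\bar x$ such that $\bar x_I$ lies in $[\frac15,\frac45]^I$ and within distance $1+5t^9\ell$ of $(\frac12,\dots,\frac12)$.
- (S3) A polyhedron $B\subseteq V$, given by at most $\ell(e^t+1)$ inequalities, that contains the ball of radius $q_\ell/2$ of $V$. At scale $q_\ell$, the origin has depth at least $e^{-1-2t\ell}$ in $B$.

The *polytope of the state* is $Q:=(\bar x+B)\cap C\subseteq P_0$.

A state of stage $0$ is given by $I=\{1,\dots,n\}$, $W=\mathbb Ra$, $B=V$ and $\bar x_i=\beta/\sum_ja_j$. Its frame has cost zero, and it is regular by (4).

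**Lemma 3.5** *Let $Q$ belong to a state of stage $\ell<4t$. Let $P$ be defined by at most $e^t$ linear inequalities, strict or not. Then there is a state of stage $\ell+1$ whose polytope $Q'\subseteq Q$ is contained in $P$ or disjoint from $P$.*

**Proof.** Put
$$q:=q_\ell,\qquad q':=(1-\eta)q,\qquad \varrho:=\eta q/20,\qquad L:=2t\ell+t+3\le9t^2.$$

*Step 1.* The first aim is to find a point $y\in(\bar x+V)\cap C$, a unit vector $u_0\in V$ and a polyhedron $B_1\subseteq V$ with the following properties.

- $|y-\bar x|\le5t^9-1$.
- $B_1$ has at most $e^t$ inequalities more than $B$, contains the ball of radius $\varrho$ of $V$, and satisfies $m(B_1,V)\ge e^{-L}$ at scale $q'$.
- The set
$$Q_1:=\{x\in(y+B_1)\cap C\mid u_0^T(x-y)\ge-\varrho,\ \ x_i=y_i\text{ whenever }y_i\in\{0,1\}\}$$
lies in $Q$, and is contained in $P$ or disjoint from $P$.

Let $Z\ni0$ be the set of Lemma 3.4 for $B$ at scale $q$, and let
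$$Y:=\bar x+(1-\eta)Z+\{v\in V\mid|v|<\eta q/8\}.$$
For each inequality of $P$ consider the halfspace $H$ on which it is violated.

*Case 1: all the sets $H\cap C$ miss $Y$.* Separate each nonempty set $H\cap C\cap(\bar x+V)$ from $Y$. This gives a unit vector $u\in V$ such that, on this set,
$$u^T(x-\bar x)\ge(1-\eta)s_u+\eta q/8,\qquad\text{where } s_u:=\sup_{\zeta\in Z}u^T\zeta\ge0.$$
Let $B_0$ be $B$ with all the inequalities $u^Tv\le s_u+\eta q/16$ added. By Lemma 3.4 a), the depth of the origin in $B_0$ is at least
$$e^{-1-2t\ell}-e^te^{1-L}\ge e^{-L}.$$
Take $y:=\bar x$, $B_1:=(1-\eta)B_0$ and any $u_0$. Then $Q_1\subseteq P\cap Q$, and the bound on $m(B_1,V)$ follows from Lemma 3.4 a).

*Case 2: some $H\cap C$ contains a point $y_0\in Y$.* Let $c$ be the normal vector pointing into $H$. Let $y$ maximize $c^Tx$ over all $x\in(\bar x+V)\cap C$ with $|x-y_0|\le\varrho$. The optimality conditions give
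$$c=c_1+c_2+\lambda(y-y_0).$$
Here $c_1\perp V$, the vector $c_2$ lies in the normal cone of $C$ at $y$, and $\lambda\ge0$ vanishes unless $|y-y_0|=\varrho$. Put $u_0:=(y-y_0)/\varrho$ if $\lambda>0$, and choose $u_0$ arbitrarily otherwise. Put $B_1:=\bar x+B-y$, so that $Q_1\subseteq Q$.

The vector $c_2$ is supported on the 0/1 coordinates of $y$. For $x\in Q_1$ this gives
$$c^T(x-y_0)=c_2^T(y-y_0)+\lambda\varrho\,\big(u_0^T(x-y)+\varrho\big)\ge0 .$$
Hence $Q_1\subseteq H$, and $Q_1$ misses $P$.

Moreover, $y=\bar x+(1-\eta)\zeta+b$ with $\zeta\in Z$ and $|b|\le\eta q/4$. This gives the bound on $|y-\bar x|$. Since $B=(1-\eta)B+\eta B$, the set $B_1$ contains the sum of $(1-\eta)(B-\zeta)$ and the ball of radius $\eta q/4$ of $V$. Lemma 3.4 a) gives the remaining properties of $B_1$.

*Step 2.* Now the large ball is restored. By Lemma 3.4 b) there are orthonormal vectors $u_1,\dots,u_r\in V$, $r\le6L$, such that $B_1$ contains the ball of radius $q'$ of their orthogonal complement $U$ in $V$. For $0\le j\le r$ let $p_j\in\mathbb Z^I$ be a nearest integer vector to $n^3u_j$.

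The set $S:=\{i\in I\mid y_i\notin[\frac14,\frac34]\}$ has at most $16(1+20t^{10})^2\le\mu$ elements. Lemma 3.2, applied to $S$ and the $p_j$, gives a regular frame $(I',W')$ that satisfies (S1).

Apply Lemma 3.3, with $\mathcal U$ consisting of $u_0$ and the unit normals in $V$ of the inequalities of $B_1$. The resulting point $\bar x'$ satisfies (S2). Since $h\le\eta\varrho$, it also satisfies
$$\bar x'-y\in\eta B_1,\qquad u_0^T(\bar x'-y)\ge-\eta\varrho .$$
Note that $V'\subseteq V$, and set
$$B_2:=\{v\in B_1\cap V'\mid u_0^Tv\ge-\varrho\},\qquad B':=(1-\eta)B_2.$$
The 0/1 coordinates of $y$ lie outside $I'$ and are kept by $\bar x'$. Therefore $Q':=(\bar x'+B')\cap C\subseteq Q_1$.

It remains to check (S3). Every $v\in V'$ is orthogonal to all $p_j$, so
$$|u_0^Tv|\le|v|/n^2\qquad\text{and}\qquad\operatorname{dist}(v,U)\le|v|/n^2.$$
If $|v|\le q'/2$, then the components of $v$ in $U$ and orthogonal to $U$ both lie in $\frac12B_1$. Thus $B_2$ contains the ball of radius $q'/2$ of $V'$.

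By Lemma 3.4 c), the origin has depth at least $e^{-L}/(20L)$ in $B_1\cap V'$. The inequality involving $u_0$ removes only a halfspace of $V'$ at distance at least $\varrho n^2\ge nq'$, whose measure is at most $e^{-n^2/2}$. So at scale $q'$ the depth of the origin in $B_2$ is at least
$$e^{-L}/(40L)\ge e^{-1-2t(\ell+1)}.$$
Scaling by $1-\eta$ gives (S3). □

## 4 Including semidefinite programs

### 4.1 A feasible point of the relaxation

The functional constructed next imitates a product measure conditioned on the equations of the frame. Harmonic polynomials are used to analyse it, as they are for Grigoriev's functional in [13].

**Lemma 4.1** *If $Q$ is the polytope of a state, then $R_t(Q)\ne\emptyset$.*

**Proof.** Substitute $x_i=\bar x_i$ for $i\notin I$. On $\{0,1\}^I$ take the product measure with mean $\bar x_I$, with expectation $\mathbb E$ and $L^2$-norm $\|\cdot\|$. Put
$$\sigma_i:=\sqrt{\bar x_i(1-\bar x_i)}\in[\tfrac25,\tfrac12],\qquad y_i:=(x_i-\bar x_i)/\sigma_i.$$
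The monomials $y_S:=\prod_{i\in S}y_i$ form an orthonormal basis.

Let $\partial_iy_S:=y_{S\setminus\{i\}}$ for $i\in S$, and $\partial_iy_S:=0$ otherwise. Put $N_i:=\partial_i^*\partial_i$ and $\partial_v:=\sum_iv_i\partial_i$. Multiplication by $y_i$ is the operator $\partial_i+\partial_i^*+\kappa_iN_i$, where $|\kappa_i|\le3/2$. If $\deg f\le k$, then $\|\partial_vf\|\le\sqrt k\,|v|\,\|f\|$ by Cauchy–Schwarz.

Let $w_1,\dots,w_r$, $r\le h$, be an orthonormal basis of $\tilde W:=\operatorname{Diag}(\sigma)W$. By (R1), the entries of unit vectors of $\tilde W$ have modulus at most $\varepsilon:=2t^{-35}$. Put $L_j:=w_j^Ty$ and $A_j:=\partial_{w_j}$, and let
$$\mathcal I_k:=\Big\{\sum_jL_jf_j\ \Big|\ \deg f_j\le k-1\Big\}.$$

Call $f$ *harmonic* if $A_jf=0$ for all $j$. A homogeneous polynomial of degree $k$ is the sum of a harmonic one and a term $\sum_jA_j^*f_j$. This term differs from $\sum_jL_jf_j$ only in lower degrees. By induction, every polynomial of degree at most $k$ is congruent modulo $\mathcal I_k$ to a harmonic one of degree at most $k$.

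*Step 1: for $k\le5t$, every $f\in\mathcal I_k$ has a representation with $\sum_j\|f_j\|\le e^{t^2}\|f\|$.*

Let $b_j$ be the part of $f_j$ of degree $k-1$. Adding $\sum_lL_lc_{jl}$ to each $f_j$, where the $c_{jl}=-c_{lj}$ are homogeneous of degree $k-2$, does not change $f$. So one may assume that $(b_j)_j$ is orthogonal to all tuples $(\sum_lA_l^*c_{jl})_j$. This means that $A_lb_j=A_jb_l$ for all $j,l$.

From the identity
$$A_lA_j^*=A_j^*A_l+\delta_{jl}-2\sum_iw_{li}w_{ji}N_i$$
it follows that
$$\|f\|^2\ge\Big\|\sum_jA_j^*b_j\Big\|^2\ge\sum_{j,l}\|A_lb_j\|^2+(1-2kr\varepsilon^2)\sum_j\|b_j\|^2\ge\frac12\sum_j\|b_j\|^2 .$$
The remainder $f-\sum_jL_jb_j$ lies in $\mathcal I_{k-1}$ and has norm at most $t^4\|f\|$. Induction on $k$ proves the claim.

*Step 2: an approximate solution.*

Let $\vartheta$ be a complex vector with small entries. Put
$$\phi_i:=\mathbb Ee^{\vartheta_iy_i},\qquad\alpha_i:=\mathbb E[y_ie^{\vartheta_iy_i}]/\phi_i,\qquad\nu_i:=\mathbb E[y_i^2e^{\vartheta_iy_i}]/\phi_i-\alpha_i^2.$$
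Then
$$\log\phi_i=\vartheta_i^2/2+O(|\vartheta_i|^3),\qquad \alpha_i=\vartheta_i+O(|\vartheta_i|^2),\qquad \nu_i=1+O(|\vartheta_i|).$$
In the basis $1,y_i$, multiplication by $e^{\vartheta_iy_i}$ has the matrix
$$\phi_i\begin{pmatrix}1&0\\ \alpha_i&1\end{pmatrix}\begin{pmatrix}1&0\\0&\nu_i\end{pmatrix}\begin{pmatrix}1&\alpha_i\\0&1\end{pmatrix}.$$
Write $[\,\cdot\,]_S$ for the coefficient of $y_S$. Taking tensor products gives

$$\mathbb E\big[fg\,e^{\vartheta^Ty}\big]=\Big(\prod_i\phi_i\Big)\sum_S\,[e^{\partial_\alpha}f]_S\,[e^{\partial_\alpha}g]_S\prod_{i\in S}\nu_i . \tag{8}$$

Let $\Theta$ be the ball of radius $t^4$ in $\tilde W$, and define
$$\mathcal E_0[f]:=\int_\Theta\mathbb E\big[fe^{\mathrm i\theta^Ty}\big]d\theta\Big/\int_\Theta e^{-|\theta|^2/2}d\theta .$$
This is real for real $f$, and the denominator is at least one.

Take $\vartheta=\mathrm i\theta+v$, where $\theta\in\Theta$ and $v$ is complex with $|v|\le t^{-5}$. Then
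$$\prod_i\phi_i=e^{-|\theta|^2/2}(1+O(1/t)),\qquad |\alpha-\mathrm i\theta|=O(t^{-5}),\qquad \nu_i=1+O(t^{-5}).$$
If $f$ is harmonic, then $e^{\partial_\alpha}f=e^{\partial_{\alpha-\mathrm i\theta}}f$. For $\deg f\le2t$ this differs from $f$ by $O(t^{-4})\|f\|$. So (8) yields

$$\mathcal E_0\big[f^2e^{v^Ty}\big]=(1+O(1/t))\,\|f\|^2\qquad(f\text{ real and harmonic},\ \deg f\le2t,\ |v|\le t^{-5}). \tag{9}$$

Now let $v_1,\dots,v_m$, $m\le t$, be real vectors of length at most $2t^{-8}$. Apply Cauchy's coefficient estimate to (9) with $v=\sum_j\tau_jv_j$ and $|\tau_j|=t^{3/2}$. For every set $J$ of indices this gives
$$\Big|\mathcal E_0\Big[f^2\prod_{j\in J}v_j^Ty\Big]\Big|\le2\,t^{-3\#J/2}\|f\|^2.$$
Summing over the nonempty sets $J$, one obtains for the same $f$

$$\mathcal E_0\Big[f^2\prod_{j=1}^m(1+v_j^Ty)\Big]=(1+o(1))\,\|f\|^2 . \tag{10}$$

*Step 3: an exact solution.*

Up to a factor $\mathrm i$, the quantity $\mathbb E[L_jf_je^{\mathrm i\theta^Ty}]$ is the derivative of $\mathbb E[f_je^{\mathrm i\theta^Ty}]$ in the direction $w_j$. Let $\deg f_j\le5t$. On the boundary of $\Theta$, formula (8) with $g=1$ bounds the latter expectation by $e^{-t^8/2+t^2}\|f_j\|$. The boundary has area at most $e^{t^6}$. The divergence theorem and Step 1 therefore give
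$$|\mathcal E_0[f]|\le e^{-t^7}\|f\|\qquad(f\in\mathcal I_{5t}).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal I_{5t}$, and put
$$\mathcal E[f]:=\mathcal E_0[f-\Pi f]\,/\,\mathcal E_0[1-\Pi1].$$
Then $\mathcal E[1]=1$, and $\mathcal E$ vanishes on $\mathcal I_{5t}$. The polynomial in (10) has norm at most $n^{O(t)}\|f\|^2=e^{O(t^2)}\|f\|^2$. Hence (10) also holds for $\mathcal E$. Reducing $f$ to a harmonic polynomial shows that

$$\mathcal E\Big[f^2\prod_{j=1}^m(1+v_j^Ty)\Big]\ge0\qquad\text{for all }f\text{ with }\deg f\le2t . \tag{11}$$

*Step 4: conditions (2) and (3).*

Since $B$ contains the ball of radius $t^8/4$ of $V$, each of its inequalities can be written as $1+v^Ty\ge0$ with $|v|\le2t^{-8}$. By Farkas' lemma, an affine function that is nonnegative on $Q$ is a linear combination of the $L_j$ plus a nonnegative combination of $1$, the $x_i$, the $1-x_i$ and these functions $1+v^Ty$.

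Expand the product in (2) accordingly. Terms containing some $L_j$ vanish under $\mathcal E$. The factors $x_i$ and $1-x_i$ equal their own squares and can be absorbed into $f^2$. So (2) follows from (11).

For (3) one has to show that $\mathcal E[(p^Tx-k-\frac12)^2]\ge\frac14$. Let $v$ be the component of $\operatorname{Diag}(\sigma)p_I$ orthogonal to $\tilde W$. By (10) for $\mathcal E$, the left-hand side is at least $(1-o(1))|v|^2$. So assume $|v|^2<0.3$.

Then $\operatorname{dist}(p_I,W)<2$. By (R2), $p_I=p_0+s$ with $p_0\in\Lambda$ and an integer vector $s$ of length at most $3D$. The component of $\operatorname{Diag}(\sigma)s$ in $\tilde W$ has length at most $\varepsilon\sum_i|s_i|\le9\varepsilon D^2=o(1)$. Hence
$$0.3>|v|^2\ge0.16\,|s|^2-o(1),$$
and so $|s|^2\le1$.

Since $\bar x$ is adapted, $p^Tx$ is congruent modulo $\mathcal I_1$ to an integer constant plus one of $0$, $x_i$, $-x_i$. The polynomial in (3) then reduces to a nonnegative function of at most one variable, and (2) applies. □

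### 4.2 Proof of Theorem 2.1

Suppose a run has $T\le e^t$ leaves. At every branching of a subproblem $P$, attach the strip $P\cap\{k<p^Tx<k+1\}$ as a third, terminal child. The terminal nodes of the resulting ternary tree partition $P_0$ into fewer than $2e^t$ sets. Each node is cut out of $P_0$ by at most $e^t$ inequalities.

Start with the state of stage $0$. Let $N\ge1$ be the number of terminal nodes that meet the current polytope $Q$.

If $N\ge2$, descend from the root, always into a child that has the largest number of these terminal nodes in its subtree. Stop at the first node $P$ that has at most $3N/4$ of them. It has more than $N/4$. Apply Lemma 3.5 to $P$. In either outcome the new polytope meets at most $3N/4$ terminal nodes.

Since $2e^t(3/4)^{4t}<2$, after at most $4t$ steps $Q$ lies in a single terminal node. By Lemma 4.1 there is some $\mathcal E\in R_t(Q)$.

If the node is a leaf $P$, then $\mathcal E\in R_d(P)$, a contradiction.

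If it is a strip, then by compactness the function $g:=p^Tx-k$ satisfies $\delta\le g\le1-\delta$ on $Q$ for some $\delta>0$. Condition (2) gives
$$0\le\mathcal E[(g-\delta)(1-\delta-g)]=-\mathcal E[g(g-1)]-\delta(1-\delta),$$
which contradicts (3). □

## 5 Larger weights

The restriction $\alpha<1/2$ in Theorem 2.2 cannot be relaxed beyond $1/2$. The following argument adapts the lattice certificates of Aharonov and Regev [1].

**Proposition 5.1** *Fix $\alpha>1/2$, and let the $a_i$ be independent and uniform in $\{1,\dots,M\}$ with $M\ge n^{\alpha n}$. Then $R_1(P_0)=\emptyset$ with probability tending to one.*

**Proof.** For large $n$, at most $(20n)^{n/2}$ integer points lie within distance $n$ of $C$. Each solves $a^Tx=\beta$ with probability at most $2/M$. So with high probability none does, and the entries of $a$ are coprime. Let $x_0$ be an integer solution and $\Gamma:=\mathbb Z^n\cap a^\perp$. The dual lattice $\Gamma^*$ is the projection of $\mathbb Z^n$ onto $a^\perp$.

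Suppose $\mathcal E\in R_1(P_0)$. Its mean $\bar x$ lies in $P_0$. Its covariance matrix satisfies $\Sigma\succeq0$, $\Sigma a=0$ and $\operatorname{trace}\Sigma\le n/4$. By (3),
$$v^T\Sigma v\ge\operatorname{dist}(v^T(\bar x-x_0),\mathbb Z)^2\qquad(v\in\Gamma^*).$$

Draw $v\in\Gamma^*$ with probability proportional to $e^{-\pi n|v|^2}$. By [2, Lemma 1.3], its second moment in every unit direction is at most $1/(2\pi n)$. Hence
$$\mathbb E\big[1-\cos(2\pi v^T(\bar x-x_0))\big]\le2\pi^2\,\mathbb E[v^T\Sigma v]\le\pi/4 .$$
By Poisson summation, the expected cosine equals
$$\sum_{x\in x_0+\Gamma}e^{-\pi|x-\bar x|^2/n}\Big/\sum_{x\in\Gamma}e^{-\pi|x|^2/n}.$$
By [2, Lemma 1.5], the points with $|x-\bar x|\ge n$ contribute only $2^{-\Omega(n)}$ to this quotient. There are no other points, which contradicts $\pi/4<1$. □

## 6 Final remark

For Chvátal's instances, neither stronger semidefinite bounds nor Gomory cuts nor general branching, alone or combined as in Algorithm 1, lead to a polynomial best case. Two limitations should be kept in mind. First, the bound is $\exp(n^c)$ with a small exponent that has not been optimized, and a bound of the form $2^{\Omega(n)}$ is not proved. Second, the disjunctions are linear in $x$. Branching on general integer combinations of the products $x_ix_j$ is not covered, nor is rounding in these variables beyond the inequalities (3).
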